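\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry,hyperref}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Tu}{\mathsf{T}_{\mathrm{up}}}
\newcommand{\Ts}{\mathsf{T}_{\mathrm{sm}}}

\title{On The Exact Complexity of Stochastic Quasar-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasar-convexity is a relaxation of convexity under which first order methods still find global minima. Jin (2020) bounded the number of stochastic gradients that SGD needs on such functions, and later work studied the optimal rate up to constant or logarithmic factors. We determine the minimax complexity including its leading constant, at every noise level. We give an explicit function $\Phi$ of the problem parameters and prove that $\lceil\Phi\rceil$ stochastic gradients always suffice, while every randomized algorithm needs $(1-o(1))\Phi$ at high accuracy. The only smoothness assumed is the descent inequality, which is also all that Jin's proof uses. For the smaller class of functions with Lipschitz gradient, we show that $\Phi$ is asymptotically exact when the noise dominates, and within a factor $\sqrt2$ in general.
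\end{abstract}

\section{Introduction}

We ask how many stochastic gradients are needed to minimize a function $f:\R^n\to\R$ that is $\gamma$-quasar-convex but possibly non-convex.

This class arose in the study of linear dynamical systems \citep{hardt}, and the behavior of SGD on it was analyzed further by \citet{gower} and \citet{jin}. Our starting point is Theorem 3.3 of \citet{jin}. For an $L$-smooth objective, noise variance $\sigma^2$ and initial distance $R$, it bounds the expected error of a random iterate among $T$ steps of SGD by
\begin{equation}\label{eq:jin}
4\left(\frac{\sigma R}{\gamma\sqrt T}+\frac{LR^2}{\gamma T}\right).
\end{equation}
The resulting complexity at accuracy $\epsilon$ is $\cO(S+\gamma N^2)$, where
\[
N=\frac1\gamma\sqrt{\frac{LR^2}{\epsilon}},\qquad S=\frac{\sigma^2R^2}{\gamma^2\epsilon^2}.
\]

Both terms have been studied elsewhere. With exact values and gradients, \citet{hinder} obtain $\cO(N\log N)$, together with a lower bound $\Omega(N)$ for deterministic algorithms. \citet{fu} accelerate stochastic methods, assuming bounded gradients and using line searches on the sample functions. The randomized \emph{continuized} scheme of \citet{even} needs no line search. It was carried over to quasar-convex functions by \citet{wang}, and to noisy zeroth order oracles by \citet{gbaguidi}. In the other direction, \citet{saad} prove a lower bound $\Omega(S/\log(2/\gamma))$. These works point to the order $N+S$, and we do not claim that order as our contribution.

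Much more precise statements are available for convex functions. With exact gradients, the method of \citet{kim} and the lower bound of \citet{drori} match exactly. With noisy gradients, \citet{grimmer} find the exact worst case of SGD and its best step sizes. We know of no result, even for convex functions, that gives the sharp constant over \emph{all} algorithms when curvature and noise both matter.

We prove such a result for quasar-convex functions. The answer is
\begin{equation}\label{eq:Phi}
\Phi(N,S)=\min_{m>S}\left\{m+\frac{N^2}{2}\int_1^\infty\frac{du}{mu^2-S}\right\}.
\end{equation}
For $S>0$ the integral equals $\operatorname{artanh}(\sqrt{S/m})/\sqrt{mS}$. The table lists our results. The $o(1)$ terms are uniform in all other parameters.

\begin{center}\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccc}
\hline
 & Descent Inequality & Lipschitz Gradient\\ \hline
SGD \citep{jin} & $\cO(S+\gamma N^2)$ & $\cO(S+\gamma N^2)$\\ \hline
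Upper Bound & $\lceil\Phi(N,S)\rceil$ & $\lceil\Phi(N,S)\rceil$\\
 & (Theorem \ref{thm:upper}) & (Theorem \ref{thm:upper})\\ \hline
Lower Bound & $(1-o(1))\,\Phi(N,S)$ & $(1-o(1))\,\Phi(N/\sqrt2,S)$\\
 & as $LR^2/\epsilon\to\infty$ & as $\gamma^2LR^2/\epsilon\to\infty$\\
 & (Theorem \ref{thm:lower}) & (Theorem \ref{thm:smooth})\\ \hline
\end{tabular}
\end{center}

Without noise $\Phi=\sqrt2N$, and when the noise dominates $\Phi\sim S$. In between, the two costs do not simply add: at $S=\sqrt2N$ one has $\Phi\approx1.54\,S$.

\section{Preliminaries}

\begin{definition}
A differentiable $f:\R^n\to\R$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz. It is $L$-upper-smooth if it satisfies the descent inequality
\[
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2\qquad\text{for all }x,y.
\]
\end{definition}

Smoothness implies upper-smoothness, and for convex functions the two are equivalent. An upper-smooth function is $C^1$, because $\frac L2\|\cdot\|^2-f$ is convex and differentiable.

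\begin{definition}
Let $\gamma\in(0,1]$. A differentiable $f$ is $\gamma$-quasar-convex with respect to a global minimizer $x^*$ if $\langle\nabla f(x),x-x^*\rangle\ge\gamma(f(x)-f(x^*))$ for all $x$.
\end{definition}

\textbf{Stochastic Oracle.} A call at $x$ returns a vector $g(x)$, drawn with fresh randomness, such that $\E g(x)=\nabla f(x)$ and $\E\|g(x)-\nabla f(x)\|^2\le\sigma^2$.

\textbf{Complexity.} An instance consists of a dimension $n$, a $\gamma$-quasar-convex $f$, a starting point with $\|x_0-x^*\|\le R$, and an oracle. An algorithm knows $n,x_0,L,R,\sigma,\gamma,\epsilon$. Its queries and its output $\hat x$ are arbitrary measurable functions of a random seed and of the earlier answers. Let $\Tu$ be the least $T$ such that some algorithm with $T$ calls achieves $\E[f(\hat x)-f(x^*)]\le\epsilon$ on every $L$-upper-smooth instance. Define $\Ts$ in the same way for $L$-smooth instances, so that $\Ts\le\Tu$.

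\subsection{Notations}

We write $t_+=\max\{t,0\}$. The minimum in \eqref{eq:Phi} is attained, since the objective diverges as $m\downarrow S$ and as $m\to\infty$. The function $\Phi$ is nondecreasing in each argument and homogeneous of degree one. Since $(m-S)u^2\le mu^2-S\le mu^2$ for $u\ge1$,
\begin{equation}\label{eq:sandwich}
\max\{S,\sqrt2N\}\le\Phi(N,S)\le S+\sqrt2N.
\end{equation}

\section{Convergence Results for Upper-Smooth Quasar-Convex Functions}

\subsection{Stochastic Setting: Upper Bound}

Our algorithm has the three-sequence form of accelerated methods \citep{nesterov,lan}. The use of a random interpolation coefficient comes from continuized acceleration \citep{even,wang}; see also the random scaling of \citet{cutkosky}. The sharp constant comes from the step size rule and its analysis.

Let $m$ attain the minimum in \eqref{eq:Phi}. Put $c=R^2/(2m)$ and, for $A>0$,
\[
\alpha(A)=\frac1{L+\sigma^2A/c},\qquad a(A)=\sqrt{A\,\alpha(A)\,(2-L\alpha(A))}.
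\]

\begin{algorithm}[H]
\caption{Accelerated SGD with random interpolation}\label{alg}
$A_0\gets0$, \ $z_0\gets x_0$\;
\For{$t\gets1$ \KwTo $T$}{
Let $A_t>A_{t-1}$ solve $A_t-A_{t-1}=\gamma\,a(A_t)$\;
$a_t\gets a(A_t)$, \ $\alpha_t\gets\alpha(A_t)$\;
$B_t\gets U_t^{a_t/A_{t-1}}$ for a fresh uniform $U_t\in(0,1)$, with $B_1=0$\;
$y_t\gets z_{t-1}+B_t(x_{t-1}-z_{t-1})$, \ $g_t\gets g(y_t)$\;
$x_t\gets y_t-\alpha_tg_t$, \ $z_t\gets z_{t-1}-a_tg_t$\;
}
\KwOut{$x_T$}
\end{algorithm}

The ratio $a(A)/A$ decreases continuously from $\infty$ to $0$. Hence the equation $1-A_{t-1}/A=\gamma a(A)/A$ has exactly one solution, and $A_t$ is well defined.

\begin{theorem}\label{thm:upper}
On every $L$-upper-smooth instance and for every integer $T\ge\Phi(N,S)$, Algorithm \ref{alg} satisfies $\E[f(x_T)-f(x^*)]\le\epsilon$. Thus $\Ts\le\Tu\le\lceil\Phi(N,S)\rceil$.
\end{theorem}

\begin{proof}
Assume $f(x^*)=0$. The descent inequality gives $\|\nabla f(x)\|^2\le2Lf(x)\le L^2\|x-x^*\|^2$, so by induction all expectations below are finite.

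Fix $t\ge2$ and condition on the first $t-1$ iterations. Put $k=A_{t-1}/a_t$ and $\varphi(b)=f(z_{t-1}+b(x_{t-1}-z_{t-1}))$. The variable $B_t$ has density $kb^{k-1}$ on $(0,1)$, so integration by parts gives $\E[B_t\varphi'(B_t)]=k(\varphi(1)-\E\varphi(B_t))$. Taking full expectations,
\[
a_t\E\langle\nabla f(y_t),y_t-z_{t-1}\rangle=A_{t-1}\E[f(x_{t-1})-f(y_t)].
\]
For $t=1$ both sides are zero. Quasar-convexity at $y_t$ and $A_t=A_{t-1}+\gamma a_t$ now give
\[
a_t\E\langle\nabla f(y_t),z_{t-1}-x^*\rangle\ge A_t\E f(y_t)-A_{t-1}\E f(x_{t-1}).
\]
Write $D_t=\frac12\E\|z_t-x^*\|^2$. Expanding the square and using the descent inequality, respectively, we obtain
\begin{align*}
D_t&\le D_{t-1}-A_t\E f(y_t)+A_{t-1}\E f(x_{t-1})+\tfrac12a_t^2\left(\E\|\nabla f(y_t)\|^2+\sigma^2\right),\\
\E f(x_t)&\le\E f(y_t)-\tfrac12\alpha_t(2-L\alpha_t)\E\|\nabla f(y_t)\|^2+\tfrac12L\alpha_t^2\sigma^2.
\end{align*}
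Add $A_t$ times the second line to the first. The gradient terms cancel by the definition of $a_t$, which leaves
\begin{equation}\label{eq:step}
A_t\E f(x_t)+D_t\le A_{t-1}\E f(x_{t-1})+D_{t-1}+\sigma^2A_t\alpha_t.
\end{equation}

Let $\omega(A)=\sqrt{2c\sigma^2+Lc^2/A}$. The definition of $\alpha_t$ gives $\sigma^2A_t\alpha_t=c(1-L\alpha_t)$ and $\omega(A_t)^2=c^2(2-L\alpha_t)/(A_t\alpha_t)$. Since $\omega$ is decreasing,
\[
\sigma^2A_t\alpha_t+c=c(2-L\alpha_t)=a_t\omega(A_t)\le\frac1\gamma\int_{A_{t-1}}^{A_t}\omega(A)\,dA.
\]
Summing \eqref{eq:step} and using $D_0\le R^2/2=cm$ yields
\begin{equation}\label{eq:sum}
A_T\big(\E f(x_T)-\epsilon\big)\le c(m-T)+\int_0^\infty\Big(\frac{\omega(A)}\gamma-\epsilon\Big)_+dA.
\end{equation}
Note that $2c\sigma^2=\gamma^2\epsilon^2S/m$. So for $u\ge1$, the inequality $\omega(A)>\gamma\epsilon u$ is equivalent to
\[
A<\frac{Lc^2}{\gamma^2\epsilon^2u^2-2c\sigma^2}=\frac{cN^2}{2\epsilon(mu^2-S)}.
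\]
By Fubini's theorem, the integral in \eqref{eq:sum} equals $\frac{cN^2}2\int_1^\infty\frac{du}{mu^2-S}$. The right side of \eqref{eq:sum} is therefore $c(\Phi(N,S)-T)\le0$.
\end{proof}

The following weaker form is easier to compare with \eqref{eq:jin}.

\begin{corollary}
Given $T\ge1$, let $\epsilon_1=\frac{\sigma R}{\gamma\sqrt T}$ and $\epsilon_2=\frac{2LR^2}{\gamma^2T^2}$. Algorithm \ref{alg}, tuned for $\epsilon=(\sqrt{\epsilon_1}+\sqrt{\epsilon_2})^2$, satisfies
\[
\E[f(x_T)-f(x^*)]\le(\sqrt{\epsilon_1}+\sqrt{\epsilon_2})^2\le\frac{2\sigma R}{\gamma\sqrt T}+\frac{4LR^2}{\gamma^2T^2}.
\]
\end{corollary}

\begin{proof}
With $p=\sqrt{\epsilon_2/\epsilon}\in(0,1]$ we have $S+\sqrt2N=T((1-p)^4+p)\le T$. Apply \eqref{eq:sandwich} and Theorem \ref{thm:upper}.
\end{proof}

\subsection{Stochastic Setting: Lower Bound}

In all lower bounds we rescale $x$ and $f$ so that $L=\epsilon=1$. This preserves $N$, $S$, $LR^2/\epsilon$ and the complexities, and it gives $R=\gamma N$ and $S=\sigma^2N^2$.

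The hard function will reveal its coordinates one at a time. If a coordinate has slope $G$ at function value $u$, the noise can hide it for $1+\sigma^2/G^2$ calls on average. In exchange, the function must drop by $G^2/2$, and $x^*$ must lie at distance about $\gamma u/G$ along that coordinate. The next two lemmas find the best slopes under these constraints.

A \emph{profile} is a continuous function $w:[1,M]\to(0,\infty)$, with $1<M<\infty$, such that $D(w):=2\int u^2w(u)^2\,du<1$. Put $I(w)=2\int w$ and $J(w)=2\int w^2$.

\begin{lemma}\label{lem:dual}
For each $\theta>0$ there is a finite set of profiles such that, for all $N>0$ and $S\ge0$, one of them satisfies $NI(w)+SJ(w)\ge(1-3\theta)\Phi(N,S)$.
\end{lemma}

\begin{proof}
Let $m$ attain \eqref{eq:Phi}, and let $w(u)=N/(2(mu^2-S))$ on $[1,\infty)$. The first order condition for $m$ says exactly that $D(w)=1$. Hence
\[
NI(w)+SJ(w)=m+2\int_1^\infty\big(Nw-(mu^2-S)w^2\big)\,du=\Phi(N,S).
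\]
Restricting $w$ to a long interval $[1,M]$ gives a profile of value at least $(1-\theta)\Phi$.

Every profile has $J\le1$ and, by Cauchy--Schwarz, $I\le\sqrt2$. So finitely many profiles approximate all possible pairs $(I,J)$ to within $\theta$ in each entry. Passing to one of them loses at most $\theta(N+S)\le2\theta\Phi$.
\end{proof}

Once a profile is fixed, the constants in $\cO(\cdot)$ and $\Theta(\cdot)$ and the rates in $o(1)$ depend on that profile only. In particular they do not depend on $\gamma$ or $\sigma$.

\begin{lemma}\label{lem:grid}
Fix a profile $w$ and $\nu\in\{1,2\}$. As $N\to\infty$, there are $K=\Theta(N)$ and levels $M\ge u_1>\dots>u_{K+1}=1$ such that the numbers $G_k=\sqrt{\nu(u_k-u_{k+1})}$, $k\le K$, satisfy $G_k=\Theta(N^{-1/2})$ and
\begin{align*}
\sum_{k\le K}(\gamma u_k/G_k)^2&=(1+o(1))\,D(w)R^2,\\
\sum_{k\le K}(1+\sigma^2/G_k^2)&=(1+o(1))\big(\sqrt{\nu/2}\,NI(w)+SJ(w)\big).
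\end{align*}
\end{lemma}

\begin{proof}
Put $N'=\sqrt{\nu/2}\,N$ and $K=\lfloor N'I(w)\rfloor$, and define the levels by $2N'\int_{u_{k+1}}^{u_k}w=1$. Then $u_1\to M$. Moreover $d_k:=u_k-u_{k+1}=1/(2N'w_k)$, where $w_k$ is a value of $w$ on $[u_{k+1},u_k]$. Thus $d_k=\Theta(1/N)$ and $G_k^{-2}=2N^2w_k^2d_k$. The two sums equal $2R^2\sum u_k^2w_k^2d_k$ and $K+2S\sum w_k^2d_k$, and these Riemann sums converge.
\end{proof}

\begin{definition}
A Lipschitz $C^1$ function $F:\R^{K+1}\to[0,\infty)$ is a chain with slopes $G_1,\dots,G_K>0$ and height $\ell$ if there is $\delta>0$ with the following property. For each $k\le K$, on the set
\[
\mathcal U_k=\{y:\ |y_i|<\delta\text{ for all }i\ge k\},
\]
the function $F$ does not depend on $y_{k+1},\dots,y_{K+1}$, and it satisfies $|\partial_kF|\le G_k$ and $F\ge\ell$.
\end{definition}

The next lemma adapts the random embedding of \citet{carmon} and the probabilistic zero-chains of \citet{arjevani} so that no constant factor is lost. It is proved in Appendix \ref{app}.

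\begin{lemma}\label{lem:reduction}
Let $0<\eta\le1/10$ and $0<\theta\le\eta/5$. Let $F$ be a $1$-upper-smooth chain of height $1+\eta$ with $K\ge\theta^{-3}\max_{j,k}G_j^2/G_k^2$. Suppose that $F$ is $\gamma$-quasar-convex with respect to a point $r$ with $F(r)=0$ and $\|r\|\le R$. Then
\[
\Tu\ge(1-\theta)\sum_{k\le K}(1+\sigma^2/G_k^2).
\]
If $F$ is $1$-smooth, the same bound holds for $\Ts$.
\end{lemma}

It remains to build a chain that drops by only about $G_k^2/2$ per coordinate and is quasar-convex everywhere.

\begin{theorem}\label{thm:lower}
As $LR^2/\epsilon\to\infty$, uniformly over $\sigma\ge0$ and $\gamma\in(0,1]$,
\[
\Tu=(1+o(1))\,\Phi(N,S).
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:upper}, only the lower bound is needed. After rescaling we have $N\ge R\to\infty$. Fix a profile $w$, and fix $\eta\in(0,1/10]$ with $(1+2\eta)^6D(w)+\eta^2<1$. Apply Lemma \ref{lem:grid} with $\nu=2$, and set
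\[
r_k=(1+2\eta)^3\,\frac{\gamma u_k}{G_k}\quad(k\le K),\qquad G_{K+1}=\sqrt2,\qquad r_{K+1}=\eta R.
\]
Then $\sum_{i\ge k}G_i^2=2u_k$, and $\|r\|\le R$ for large $R$. For $i\le K+1$ put
\[
\rho_i=r_i/G_i=\Theta(R),\qquad s_i=2\gamma/\rho_i=\Theta(1/N).
\]
We take $R$ large enough that all $\rho_i\ge4$, so that $s_i\le1/2$.

\emph{Step 1: functions of one variable.} Define
\begin{gather*}
b_i(\xi)=\min\{s_i+\xi_+/\eta^3,\ (1+2\eta-\xi)_+\},\qquad h_i(t)=\int_t^\infty b_i(\xi)\,d\xi,\qquad H_i=h_i(0),\\
q(t)=\int_0^t\min\{1,(1+\eta-\xi)_+\}\,d\xi,\qquad e_i(t)=\int_t^\infty\min\{s_i,(-\xi-s_i)_+\}\,d\xi.
\end{gather*}
The functions $h_i$, $-q$ and $e_i$ are Lipschitz and $C^1$, with second derivative at most $1$ wherever it exists. We have $q(t)=t$ for $t\le\eta$, and $q$ increases to $\frac12+\eta$. The function $e_i$ is convex and vanishes on $[-s_i,\infty)$. Also $H_i\le\frac12(1+2\eta)^2\le1$. We claim that
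\begin{align}
h_i(t)&\le H_i-q(t)-\eta^2/2&&\text{for }t\ge\eta,\label{eq:a}\\
h_i(t)&\le H_i+e_i(t)+2s_i^2&&\text{for all }t,\label{eq:b}\\
h_i'(t)(t-\rho_i)&\ge\gamma h_i(t)&&\text{for all }t.\label{eq:c}
\end{align}

For \eqref{eq:a}, note that $b_i(\xi)=(1+2\eta-\xi)_+$ when $\xi\ge2\eta^3$. So $b_i-q'$ is at least $-1$ on $[0,2\eta^3]$, at least $\eta$ on $[2\eta^3,\eta]$, and nonnegative afterwards. Its integral over $[0,t]$ is therefore at least $\eta^2-2\eta^4-2\eta^3\ge\eta^2/2$. Letting $t\to\infty$ also shows that $H_i\ge\frac12+\eta$.

Inequality \eqref{eq:b} is clear for $t\ge0$. For $t<0$ it follows from $h_i(t)=H_i+s_i|t|$ and $e_i(t)\ge s_i(|t|-2s_i)$.

In \eqref{eq:c}, both sides vanish for $t\ge1+2\eta$. For $t\le0$ the left side is $2\gamma+s_i|t|\ge\gamma h_i(t)$. For $0<t<1+2\eta$ the left side is at least $b_i(t)\rho_i/2$. If $b_i(t)\ge s_i$, this is at least $\gamma\ge\gamma h_i(t)$. Otherwise $b_i(t)=1+2\eta-t<1$, and then $h_i(t)\le b_i(t)^2/2\le b_i(t)\rho_i/2$.

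\emph{Step 2: the function.} Write $t_i=y_i/G_i$ and $\tau=N^{-3}$. Define the pieces $P_{K+1}(y)=\sum_{i\le K+1}G_i^2h_i(t_i)$ and, for $k\le K$,
\[
P_k(y)=\sum_{i<k}G_i^2h_i(t_i)+G_k^2\big(H_k-q(t_k)\big)+\sum_{i>k}G_i^2\big(H_i+e_i(t_i)\big)-2\tau(K+1-k).
\]
Each piece is separable, Lipschitz and $1$-upper-smooth. Keeping only the term $i=K+1$ and the offset, we see that for large $R$
\begin{equation}\label{eq:height}
P_k\ge1+2\eta-2K\tau\ge1+\eta+\tau\qquad(k\le K).
\end{equation}
Let $F$ be the following smoothed minimum, where $\lambda$ ranges over the probability simplex:
\[
F(y)=\min_\lambda\Big\{\sum_{k\le K+1}\lambda_kP_k(y)+\frac\tau2\big(\|\lambda\|^2-1\big)\Big\}.
\]
The minimizer $\lambda(y)$ is unique and continuous in $y$. So $F$ is Lipschitz and $C^1$, with $\nabla F=\sum_k\lambda_k\nabla P_k$. Using $\lambda(y)$ as a candidate at any other point shows that $F$ is $1$-upper-smooth.

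Call $k$ \emph{active} at $y$ if $\lambda_k(y)>0$. By the optimality conditions, an active $k$ has $P_k+\tau\lambda_k\le P_j+\tau\lambda_j$, and hence $P_k<P_j+\tau$, for every $j$. If $P_{K+1}(y)\le\tau$, then by \eqref{eq:height} only $K+1$ is active and $F(y)=P_{K+1}(y)\ge0$. Otherwise $F(y)\ge\min_kP_k(y)-\tau/2>0$. Thus $F\ge0$, and $F(r)=P_{K+1}(r)=0$.

\emph{Step 3: quasar-convexity.} Since $F\le\sum_k\lambda_kP_k$, it suffices to prove $\langle\nabla P_k(y),y-r\rangle\ge\gamma P_k(y)$ for every active $k$. For $k=K+1$ this follows from \eqref{eq:c}.

Let $k\le K$. If $t_k\ge\eta$, then \eqref{eq:a} and \eqref{eq:b} give
\[
P_k-P_{K+1}\ge\tfrac12\eta^2G_k^2-2\sum_iG_i^2s_i^2-2K\tau=\Theta(N^{-1})-\cO(N^{-2})>\tau
\]
for large $R$. So an active $k$ has $t_k<\eta$, where $q(t_k)=t_k$ and $q'(t_k)=1$. Use \eqref{eq:c} for $i<k$, and use the convexity bound $e_i'(t)(t-\rho_i)\ge e_i(t)$ for $i>k$. This gives
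\begin{align*}
\langle\nabla P_k(y),y-r\rangle-\gamma P_k(y)
&\ge G_kr_k-(1-\gamma)G_k^2t_k-\gamma\sum_{i\ge k}G_i^2H_i\\
&\ge\gamma u_k\big((1+2\eta)^3-(1+2\eta)^2\big)-G_k^2\ \ge\ 2\eta\gamma-G_k^2.
\end{align*}
The last quantity is positive for large $R$, because $G_k^2=\cO(1/N)=\cO(\gamma/R)$.

\emph{Step 4: the chain property.} Let $k\le K$ and $j>k$. The difference $P_j-P_k$ is a continuous function of $(y_i)_{i\ge k}$ alone, and it equals $2\tau(j-k)$ when these coordinates vanish. Choose $\delta\le\min_is_iG_i$ so small that all these differences exceed $\tau$ on $\mathcal U_k$. Then only $P_1,\dots,P_k$ can be active on $\mathcal U_k$.

On this set $e_i(t_i)=0$ for all $i\ge k$. So $P_1,\dots,P_k$ do not depend on the coordinates after $k$, and only $P_k$ depends on $y_k$, with $|\partial_kP_k|\le G_k$. By \eqref{eq:height}, $F\ge1+\eta$ there. Hence $F$ is a chain with slopes $G_k$ and height $1+\eta$.

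\emph{Step 5: conclusion.} The ratios $G_j/G_k$ for $j,k\le K$ are bounded, and $K\to\infty$. So Lemma \ref{lem:reduction} applies with any fixed small $\theta$ once $R$ is large. With Lemma \ref{lem:grid}, it gives
\[
\Tu\ge(1-o(1))\big(NI(w)+SJ(w)\big).
\]
This holds simultaneously for the finitely many profiles of Lemma \ref{lem:dual}. The parameter $\theta$ of that lemma is arbitrary, so the theorem follows.
\end{proof}

\subsection{Deterministic Setting}

\begin{corollary}\label{cor:det}
For $\sigma=0$ we have $\Tu=(1+o(1))\,\gamma^{-1}\sqrt{2LR^2/\epsilon}$ as $LR^2/\epsilon\to\infty$. This remains true if the oracle also returns $f(x)$.
\end{corollary}

\begin{proof}
By \eqref{eq:sandwich}, $\Phi(N,0)=\sqrt2N$. Function values are covered by the last paragraph of Appendix \ref{app}.
\end{proof}

\begin{remark}
For convex functions the corresponding complexity is asymptotic to $\sqrt{LR^2/\epsilon}$ \citep{kim,drori}. So the optimized gradient method's factor of two over Nesterov's error bound $2LR^2/T^2$ cannot be obtained for upper-smooth star-convex functions ($\gamma=1$). Also, the noiseless bound of \citet{hinder} is quoted in \citet{jin} with a factor $\gamma^{-1/2}$. The original has $\gamma^{-1}$, in agreement with Corollary \ref{cor:det}.
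\end{remark}

\section{Extension to Smooth functions}

The function built above has large negative curvature, so it is not $L$-smooth. For smooth functions we use the Moreau envelope of a maximum, as in convex lower bounds \citep{guzman,drori}. Moreau envelopes of quasar-convex functions also appear in \citet{martinez}. The price is that each coordinate now costs a drop of $G_k^2$ in place of $G_k^2/2$.

\begin{theorem}\label{thm:smooth}
As $\gamma^2LR^2/\epsilon\to\infty$, uniformly over $\sigma\ge0$ and $\gamma\in(0,1]$,
\[
\Ts\ge(1-o(1))\,\Phi(N/\sqrt2,S)\ge(1-o(1))\,\Phi(N,S)/\sqrt2.
\]
\end{theorem}

\begin{proof}
The second inequality follows from monotonicity and homogeneity of $\Phi$. For the first, rescale as before, so that $\gamma R\to\infty$. Fix a profile $w$ and $\eta\in(0,1/10]$ with $(1+\eta)^2D(w)<1$. Apply Lemma \ref{lem:grid} with $\nu=1$. Put $\ell_k=(1+\eta)u_k$ for $k\le K+1$, $r_k=\gamma\ell_k/G_k$ for $k\le K$, and $r_{K+1}=0$. Then $\|r\|\le R$ eventually. Define
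\[
\psi(v)=\begin{cases}0,&v\le0,\\(2-\gamma)v-(1-\gamma)v^2,&0\le v\le1,\\1+\gamma(v-1),&v\ge1,\end{cases}
\qquad\phi_k(t)=\ell_k\,\psi(1-t/r_k),
\]
and
\[
\Gamma(z)=\max_{k\le K}\phi_k(z_k),\qquad F(y)=\min_z\big\{\Gamma(z)+\tfrac12\|y-z\|^2\big\}.
\]
Then $F$ is Lipschitz and nonnegative, and $F(r)=0$. Let
\[
\beta=\max_{k\le K}2\ell_k/r_k^2=\cO(1/(\gamma R))\to0.
\]
Each $\phi_k$ is nonincreasing, with $\phi_k(0)=\ell_k$. Its one-sided derivatives at $t$ are at most $G_k+\beta t_+$ in absolute value, and $\phi_k(t)+\beta t^2/2$ is convex.

\emph{Smoothness.} The function $F-\frac12\|\cdot\|^2$ is a minimum of affine functions, hence concave. When $\beta\le1/2$, the function
\[
F(y)+\tfrac12\|y\|^2=\min_z\big\{\Gamma(z)+\tfrac14\|z\|^2+\|y-z/2\|^2\big\}
\]
is a partial minimum of a jointly convex function, hence convex. These two facts imply that $F$ is $1$-smooth. Moreover $\nabla F(y)=y-z$, where $z$ is the unique minimizer at $y$.

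\emph{Quasar-convexity.} The quantity $v\psi'(v)-\gamma\psi(v)$ equals $(1-\gamma)(2-\gamma)v(1-v)$ on $(0,1]$ and $\gamma(1-\gamma)(v-1)$ on $[1,\infty)$. It is nonnegative, so $\psi(\lambda v)\le\lambda^\gamma\psi(v)$ for all $v$ and all $\lambda\in(0,1]$. Therefore
\[
F(r+\lambda(y-r))\le\Gamma(r+\lambda(z-r))+\tfrac12\lambda^2\|y-z\|^2\le\lambda^\gamma F(y).
\]
Comparing left derivatives at $\lambda=1$ gives $\langle\nabla F(y),y-r\rangle\ge\gamma F(y)$.

\emph{The chain property.} Varying the single coordinate $z_i$ of the minimizer, for $i\le K$, shows that
\[
0\le z_i-y_i\le G_i+\beta(z_i)_+,\qquad\text{and}\qquad z_i=y_i\ \text{ if }\ \phi_i(z_i)<\Gamma(z).
\]
Also $z_{K+1}=y_{K+1}$. Take $\delta=\beta\min_iG_i$ and $y\in\mathcal U_k$. For $\beta\le1/3$ we get
\[
|\partial_kF(y)|=z_k-y_k\le\frac{G_k+\beta\delta}{1-\beta}\le(1+2\beta)G_k,
\]
and so $z_k\le(1+3\beta)G_k$. Since $\ell_k-\ell_{k+1}=(1+\eta)G_k^2$, it follows that
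\[
\Gamma(z)\ge\phi_k(z_k)\ge\ell_k-(1+\cO(\beta))G_k^2=\ell_{k+1}+(\eta-\cO(\beta))G_k^2.
\]
On the other hand, for $k<j\le K$ we have $\phi_j(z_j)\le\phi_j(-\delta)\le\ell_{k+1}+\cO(\beta)G_k^2$. So for small $\beta$, $z_j=y_j$ for all $j>k$. Thus $\partial_jF=0$ throughout the convex set $\mathcal U_k$. Finally, $F(y)\ge\Gamma(z)\ge\ell_{k+1}\ge1+\eta$.

Hence $F$ is a chain with slopes $(1+2\beta)G_k$ and height $1+\eta$. Lemmas \ref{lem:grid} and \ref{lem:reduction} give $\Ts\ge(1-o(1))(NI(w)/\sqrt2+SJ(w))$. Lemma \ref{lem:dual}, applied to the pair $(N/\sqrt2,S)$, finishes the proof.
\end{proof}

This gives the sharp constant under exactly the assumptions of \citet{jin}.

\begin{corollary}
For fixed $L,R,\gamma$ and fixed $\sigma>0$, as $\epsilon\to0$,
\[
\Ts=(1+o(1))\,\frac{\sigma^2R^2}{\gamma^2\epsilon^2}.
\]
More generally, this holds whenever $\gamma^2LR^2/\epsilon\to\infty$ and $S/N\to\infty$.
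\end{corollary}

\begin{proof}
Theorems \ref{thm:upper} and \ref{thm:smooth} and \eqref{eq:sandwich} give $(1-o(1))S\le\Ts\le S+\sqrt2N+1$.
\end{proof}

\section{Conclusion \& Future directions}

Under the descent inequality, the complexity of stochastic quasar-convex minimization is asymptotic to $\Phi(N,S)$, and Algorithm \ref{alg} attains it. Three questions are left open. First, for functions with Lipschitz gradient our bounds differ by a factor of up to $\sqrt2$ when the noise does not dominate, and we do not know the right constant there. Second, our lower bounds need high accuracy and high dimension, so they do not describe a fixed dimension or a small budget. Third, our step sizes use $\gamma$, which those of \citet{jin} do not. It would be useful to know whether the sharp constant can be reached without this knowledge.

\begin{thebibliography}{99}\small

\bibitem[Arjevani et~al.(2023)]{arjevani}
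Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.

\bibitem[Carmon et~al.(2020)]{carmon}
Y.~Carmon, J.~Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.

\bibitem[Cutkosky et~al.(2023)]{cutkosky}
A.~Cutkosky, H.~Mehta, and F.~Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. In \emph{ICML}, 2023.

\bibitem[Drori(2017)]{drori}
Y.~Drori. The exact information-based complexity of smooth convex minimization. \emph{Journal of Complexity}, 2017.

\bibitem[Even et~al.(2021)]{even}
M.~Even, R.~Berthier, F.~Bach, N.~Flammarion, P.~Gaillard, H.~Hendrikx, L.~Massouli\'e, and A.~Taylor. A continuized view on Nesterov acceleration for stochastic gradient descent and randomized gossip. arXiv:2106.07644, 2021.

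\bibitem[Fu et~al.(2023)]{fu}
Q.~Fu, D.~Xu, and A.~Wilson. Accelerated stochastic optimization methods under quasar-convexity. In \emph{ICML}, 2023.

\bibitem[Gbaguidi and Hermant(2026)]{gbaguidi}
E.~Gbaguidi and J.~Hermant. Accelerated stochastic zeroth-order quasar-convex optimization. arXiv:2607.19965, 2026.

\bibitem[Gower et~al.(2021)]{gower}
R.~Gower, O.~Sebbouh, and N.~Loizou. SGD for structured nonconvex functions: Learning rates, minibatching and interpolation. In \emph{AISTATS}, 2021.

\bibitem[Grimmer and Shen(2026)]{grimmer}
B.~Grimmer and Q.~Shen. Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization. arXiv:2610.42048, 2026.

\bibitem[Guzm\'an and Nemirovski(2015)]{guzman}
C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 2015.

\bibitem[Hardt et~al.(2018)]{hardt}
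M.~Hardt, T.~Ma, and B.~Recht. Gradient descent learns linear dynamical systems. \emph{Journal of Machine Learning Research}, 2018.

\bibitem[Hinder et~al.(2020)]{hinder}
O.~Hinder, A.~Sidford, and N.~Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. In \emph{COLT}, 2020.

\bibitem[Jin(2020)]{jin}
J.~Jin. On the convergence of first order methods for quasar-convex optimization. arXiv:2010.04937, 2020.

\bibitem[Kim and Fessler(2016)]{kim}
D.~Kim and J.~Fessler. Optimized first-order methods for smooth convex minimization. \emph{Mathematical Programming}, 2016.

\bibitem[Lan(2012)]{lan}
G.~Lan. An optimal method for stochastic composite optimization. \emph{Mathematical Programming}, 2012.

\bibitem[Mart\'inez-Rubio(2025)]{martinez}
D.~Mart\'inez-Rubio. Smooth quasar-convex optimization with constraints. arXiv preprint, 2025.

\bibitem[Nesterov(1983)]{nesterov}
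Y.~Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. \emph{Doklady Akademii Nauk SSSR}, 1983.

\bibitem[Saad et~al.(2025)]{saad}
E.~M. Saad, W.-C. Lee, and F.~Orabona. New lower bounds for stochastic non-convex optimization through divergence decomposition. arXiv:2502.14060, 2025.

\bibitem[Wang and Wibisono(2023)]{wang}
J.-K. Wang and A.~Wibisono. Continuized acceleration for quasar convex functions in non-convex optimization. In \emph{ICLR}, 2023.

\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:reduction}}\label{app}

Put $p_k=G_k^2/(G_k^2+\sigma^2)$ and $T_0=\sum_{k\le K}1/p_k$. We show that no algorithm succeeds with $T\le(1-\theta)T_0$ calls.

\subsection{The Instance}

Split $\R^n$ into $K+1$ blocks of $b$ coordinates. Independently for each $i$, let $v_i$ be a uniformly random standard basis vector of block $i$. The matrix $V$ with columns $v_i$ satisfies $V^\top V=\mathrm{Id}$.

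Fix a smooth function $\zeta$ with $0\le\zeta'\le1$ such that $\zeta(t)=t$ on $[0,1]$ and $\zeta$ is constant on $[2,\infty)$. For $R_1>R$ let $\pi(x)=R_1\zeta(\|x\|/R_1)\,x/\|x\|$, with $\pi(0)=0$. This map is the identity on the ball of radius $R_1$. It is $1$-Lipschitz and satisfies $\|\pi(x)\|\le\min\{\|x\|,2R_1\}$. Its Jacobian $D\pi$ is $(C/R_1)$-Lipschitz, where $C$ does not depend on $n$. Define
\[
f(x)=\frac1{1+2\theta}\Big(F(V^\top\pi(x))+\frac\theta2(\|x\|-R)_+^2\Big),\qquad x_0=0,\qquad x^*=Vr.
\]
Then $f\ge0=f(x^*)$ and $\|x^*\|\le R$.

Let $\Lambda$ be the Lipschitz constant of $F$. The first term in the parentheses is $(1+C\Lambda/R_1)$-upper-smooth, and it is smooth with the same constant if $F$ is $1$-smooth. The second term is convex and $\theta$-smooth. So for $R_1\ge C\Lambda/\theta$, the function $f$ is $1$-upper-smooth, or $1$-smooth, respectively.

For $\|x\|<R_1$, each of the two terms satisfies the quasar-convexity inequality with respect to $x^*$. For $\|x\|\ge R_1$,
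\[
(1+2\theta)\big(\langle\nabla f(x),x-x^*\rangle-f(x)\big)\ge\frac\theta2(\|x\|-R)^2-2\Lambda(\|x\|+R),
\]
which is nonnegative when $R_1$ is large. Fix such an $R_1$, independently of $b$. Then $f$ is $\gamma$-quasar-convex.

\subsection{The Oracle}

At a query $x$, put $y=V^\top\pi(x)$. If $y\notin\mathcal U_K$, the oracle returns $\nabla f(x)$. Otherwise let $k=k(y)$ be the least index with $y\in\mathcal U_k$. Let $g^0$ be the vector $\nabla F(y_1,\dots,y_{k-1},0,\dots,0)$ with its $k$th entry set to zero. It is supported on the first $k-1$ coordinates.

The gradient $\nabla F$ is uniformly continuous on $\{\|y\|\le2R_1\}$, and decreasing $\delta$ preserves the chain property. So we may take $\delta$ small enough, independently of $b$, that $\|\nabla F(y)-g^0\|\le(1+2\theta)G_k$ for all such $y$.

The oracle draws a uniform $W\in(0,1)$ and returns the chain rule expression for $\nabla f(x)$, with $\nabla F(y)$ replaced by
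\[
g^0+\frac{\mathbf 1\{W\le p_k\}}{p_k}\big(\nabla F(y)-g^0\big).
\]
This answer is unbiased, and its variance is at most $G_k^2(1-p_k)/p_k=\sigma^2$.

\subsection{Progress of an Algorithm}

Let $W_t$ be the uniform variable of call $t$. Define a counter by $k_1=1$ and $k_{t+1}=k_t+\mathbf 1\{W_t\le p_{k_t}\}$, stopped on reaching $K+1$. The number of calls needed to reach $K+1$ is a sum of independent geometric variables. It has mean $T_0$ and variance at most
\[
\sum_kp_k^{-2}\le\frac{T_0^2}K\max_{j,k}\frac{G_j^2}{G_k^2}\le\theta^3T_0^2.
\]
By Chebyshev's inequality, $k_{T+1}\le K$ with probability at least $1-\theta$.

Condition on the seed of the algorithm and on values $W_1,\dots,W_T$ for which $k_{T+1}\le K$. Consider a simulated run in which call $t$ is answered by the oracle's formula with $v_i$ replaced by $0$ for all $i\ge k_{t+1}$. Let $\tilde x_1,\dots,\tilde x_T$ be its queries and $\tilde x_{T+1}$ its output. Then $\tilde x_t$ depends only on the $v_i$ with $i<k_t$. By Markov's inequality,
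\[
\Pr\big[V^\top\pi(\tilde x_t)\notin\mathcal U_{k_t}\big]\le\delta^{-2}\sum_{i\ge k_t}\E\langle v_i,\pi(\tilde x_t)\rangle^2\le\frac{4R_1^2}{b\delta^2}.
\]
Choose $b\ge4(T+1)R_1^2/(\theta\delta^2)$. Then with probability at least $1-\theta$, we have $V^\top\pi(\tilde x_t)\in\mathcal U_{k_t}$ for all $t\le T+1$.

On this event the real run equals the simulated one, by induction on $t$. Indeed, at call $t$ we have $k(y)\le k_t$, and zeroing the coordinates $i\ge k_{t+1}$ changes neither $k(y)$ nor $g^0$. If $W_t>p_{k(y)}$, the answer uses only $g^0$ and the $v_i$ with $i<k(y)$. If $W_t\le p_{k(y)}$, then $k(y)<k_{t+1}$. By the chain property, $\nabla F(y)$ depends only on the first $k(y)$ coordinates and is supported on them. In both cases the real and simulated answers agree.

So with probability at least $1-2\theta$, the output $\hat x$ satisfies $V^\top\pi(\hat x)\in\mathcal U_K$, where $F\ge1+\eta$. Averaging over $V$,
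\[
\E f(\hat x)\ge\frac{(1-2\theta)(1+\eta)}{1+2\theta}>1=\epsilon,
\]
where we used $\theta\le\eta/5\le1/50$. The algorithm therefore fails for some fixed $V$, which proves the lemma.

If $\sigma=0$, the counter advances at every call. On the event above, $f(\tilde x_t)$ is then also determined by $\tilde x_t$ and the $v_i$ with $i<k_{t+1}$. So the same proof applies to an oracle that returns exact function values as well. \qed

\end{document}
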